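\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\prox}{prox}
\allowdisplaybreaks

\title{\textbf{Every Row and Column at Its Own Rate: Accelerated Federated Learning of Linear Models on Any Data Layout}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated training is usually studied in two regimes: the workers split either the rows of the data matrix (horizontal) or its columns (vertical). Accelerated randomized methods save communication by sampling along the dimension that is shared, and they rely on the other dimension being local. We remove this restriction for linear models with smooth convex losses, a separable convex regularizer and a strongly convex objective. One method handles every layout, including arbitrary partitions of the entries and additive shares. It synchronizes each row or column $v$ only $\cO((1+\sqrt{\kappa_v})\log\frac1\eps)$ times in expectation, where $\kappa_v$ is the normalized squared norm of that row or column alone, and it keeps the round complexity of accelerated gradient descent. Thus the \texttt{Katyusha} rate on shared rows and the accelerated coordinate descent rate on shared columns hold at the same time. The method comes from a new coordinate algorithm for strongly monotone inclusions with linear coupling. Among oblivious linear methods, every count with $\kappa_v\ge1$ is optimal up to a constant. If the shared rows and columns have $\kappa_v=\cO(1)$ and the data are polynomially bounded, the traffic of every worker is optimal up to logarithms among all protocols, at inverse-polynomial accuracy.
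\end{abstract}

\section{Introduction}

Training data are often spread over machines that cannot pool them, and the network then becomes the main cost of learning. Two regimes are well studied. In the horizontal regime each worker owns some samples with all their features. In the vertical regime each worker owns some features of all samples. Stanko, Karimullin, Beznosikov and Gasnikov \cite{stanko} gave an accelerated method for each, \texttt{DHPL-Katyusha} and \texttt{DVPL-Katyusha}.

Data need not follow either pattern. Several clinics may record the same measurements for different patients, while several laboratories hold further measurements for overlapping groups of these patients. A computing cluster may cut a large matrix into a grid of blocks. Such layouts are called hybrid. We study them for the problem
\begin{equation}\label{eq:main}
\min_{x\in\R^d}\Big[F(x):=\frac1s\sum_{j=1}^s \ell_j\big((Ax)_j\big)+\sum_{l=1}^d r_l(x_l)\Big],\qquad A\in\R^{s\times d}.
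\end{equation}

\begin{definition}\label{def:layout}
A \emph{layout} assigns to each of $n$ workers a public set $E_i$ of matrix positions. Worker $i$ knows a matrix $A^{(i)}$ supported on $E_i$, and $A=\sum_iA^{(i)}$. The sets may overlap.

A \emph{line} is a row or a column. Worker $i$ \emph{holds} a line if $E_i$ meets it, and every line has a holder. We write $\partial_i$ for the set of lines held by worker $i$ and by at least one other worker.

To \emph{synchronize} a line is to compute its inner product with a vector by one scalar AllReduce among its holders. This costs each holder $\cO(1)$ scalars, and nothing if there is only one holder.
\end{definition}

Let the losses be $1$-smooth, let $F$ be $\mu$-strongly convex, and let $A_v$ denote line $v$. Put
\[
\kappa_v=\frac{\|A_v\|^2}{s\mu},\qquad \kappa=\frac{\|A\|^2}{s\mu},\qquad \bar\kappa=\frac{\|A\|_F^2}{s\mu}.
\]
Here $\kappa$ is the usual bound on $L/\mu$, and $\bar\kappa$ is the ratio $\bar L/\mu$ of \cite{stanko}. The numbers $\kappa_v$ sum to $\bar\kappa$ over the rows, and also over the columns.

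In the vertical regime only rows are shared. \texttt{Katyusha} samples a few rows per step and sends $\cO((s+\sqrt{s\bar\kappa})\log\frac1\eps)$ scalars. Each step also updates every coordinate of the model, which is free because columns are private. In the horizontal regime coordinate descent samples a few columns and updates every prediction, which is free because rows are private. In a hybrid layout neither dense update is free, and both methods lose their advantage (Table~\ref{tab}). We show that the dense updates are unnecessary.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\caption{Synchronizations on an arbitrary layout, for $\kappa\ge1$, without constants and logarithms. The first four rows are our accounting of known methods in this model.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Method} & \textbf{Rows} & \textbf{Columns}\\ \hline
Accelerated gradient descent \cite{nesterov83} & $s\sqrt\kappa$ & $d\sqrt\kappa$\\ \hline
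\texttt{DVPL-Katyusha} \cite{katyusha,stanko}$^{(1)}$ & $s+\sqrt{s\bar\kappa}$ & $d\sqrt\kappa$\\ \hline
Accelerated coordinate descent \cite{nuacdm,nesterovstich}$^{(1)}$ & $s\sqrt\kappa$ & $d+\sqrt{d\bar\kappa}$\\ \hline
Low-rank deflation, cf.\ \cite{kos}$^{(2)}$ & $s\bar\kappa^{1/3}$ & $d\bar\kappa^{1/3}$\\ \hline
\texttt{LineSync} (this paper)$^{(3)}$ & $s+\sqrt{s\bar\kappa}$ & $d+\sqrt{d\bar\kappa}$\\ \hline
\end{tabular}

\smallskip
\parbox{0.88\linewidth}{\footnotesize $^{(1)}$ Granting batches that bring the number of steps down to $\sqrt\kappa$. $^{(2)}$ Publish a rank-$k$ approximation and run $\sqrt{\bar\kappa/k}$ full steps, with $k=\bar\kappa^{1/3}$. $^{(3)}$ Line $v$ is synchronized $1+\sqrt{\kappa_v}$ times, within $\sqrt\kappa$ rounds.}
\end{table}

\subsection{Related works}

\textbf{Horizontal and vertical methods.} Independent unbiased compression gives a $\sqrt n$ saving in the horizontal regime \cite{he,stanko}. The vertical method of \cite{stanko} builds on \cite{katyusha}, and saddle-point reformulations of the vertical problem are developed in \cite{bezn26}. Sums of line norms appear in accelerated coordinate descent \cite{nuacdm,nesterovstich} and in stochastic primal--dual methods \cite{spdhg}. There they bound the accesses to one side of the matrix only.

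\textbf{Hybrid layouts.} Algorithms for hybrid federated learning include \cite{hyfem,hyfdca,wu}. The methods of \cite{dspdc,dscovr} sample rows and columns together. For least squares on additive shares, sketching gives bounds that are quadratic in $d$ \cite{llw}. Multi-level sketching \cite{dmy} exploits average condition numbers, but is specific to linear systems. We know of no earlier guarantee that gives the two one-sided rates together.

\textbf{Saddle points and monotone operators.} Block methods for variational inequalities are studied in \cite{kll,coder}, and distributed saddle problems in \cite{luo}. The closest work to ours is variance reduction for bilinear problems \cite{pb,cjst}. One could evaluate the iterates of such a method lazily inside a proximal-point loop with parameter $\gamma$. This suggests about $\gamma+\kappa_v/\gamma$ synchronizations of line $v$, which is comparable to our bound when all shared lines have the same norm. However, no single $\gamma$ suits both rows and columns when $s\gg d$, even for uniform data. On the grid of Corollary~\ref{cor:grid} the loss is a factor $(s/d)^{1/4}$.

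\textbf{Techniques.} We use dual averaging \cite{nesterov09} evaluated lazily, as in \cite{clvr}, an estimator of the \texttt{SEGA} type \cite{sega}, the reflected step of \cite{mt}, and the be-the-leader inequality \cite{kv}. The new ingredient is to restart dual averaging separately on every line, with a Krasnosel'skii--Mann half step. This step pays for the sampling noise of the same line.

\subsection{Our contributions}

$\bullet$ \textbf{A coordinate method for monotone problems.} For a monotone matrix $M$ and a separable $1$-strongly convex $\varphi$, we solve $0\in Mz+\partial\varphi(z)$ while evaluating coordinate $v$ of a product with $M$ only $\cO((1+\|M_v\|)\log\frac1\eps)$ times in expectation. Here $M_v$ is the $v$-th column (Theorem~\ref{th:core}). Extragradient methods have $\|M\|$ in place of $\|M_v\|$.

$\bullet$ \textbf{Every layout.} Under Assumptions~\ref{as:1} and~\ref{as:2}, worker $i$ exchanges $\cO(\sum_{v\in\partial_i}(1+\sqrt{\kappa_v})\log\frac1\eps)$ scalars in expectation, in $\cO((1+\sqrt\kappa)\log\frac1\eps)$ rounds (Theorem~\ref{th:main}). Each scalar can be cut to logarithmically many bits (Theorem~\ref{th:bits}).

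$\bullet$ \textbf{The two classical regimes.} We recover the communication volumes of both methods of \cite{stanko}, the horizontal one with local proximal steps. With an $\ell_2$ regularizer, every layout costs at most the vertical rate plus $d$, up to logarithms (Theorem~\ref{th:ridge}).

$\bullet$ \textbf{Lower bounds.} We match the term $\sqrt{\kappa_v}\log\frac1\eps$ on every line for oblivious linear methods (Theorem~\ref{th:obl}). We match the term $|\partial_i|$, up to logarithms, on every layout for arbitrary protocols (Theorem~\ref{th:all}).

\subsection{Technical preliminaries}

\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $f^*$ for the convex conjugate and $\prox_{\varphi}(w)=\arg\min_z\{\varphi(z)+\frac12\|z-w\|^2\}$. Throughout, $0<\eps\le\frac12$. Synchronizations within one round run in parallel.

The workers share a random seed and know $\mu$ and $\kappa$. The holders of a line know its $\kappa_v$ and its function $\ell_j$ or $r_l$. Upper bounds on $\kappa$ and $\kappa_v$ may replace the true values. An overestimate of $\kappa$ affects the rounds but not the order of the number of scalars sent. Proofs of the theorems are in the supplementary material.

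\section{Hybrid Case}

\begin{assumption}\label{as:1}
Each $\ell_j:\R\to\R$ is convex and $1$-smooth. Each $r_l$ is proper, closed and convex.
\end{assumption}

\begin{assumption}\label{as:2}
The function $F$ is $\mu$-strongly convex, with minimizer $x^*$.
\end{assumption}

Other smoothness constants are absorbed by rescaling the rows. Strong convexity may come from the data or from the regularizer. The $r_l$ may include $\ell_1$ penalties and box constraints.

Put $B=A/\sqrt{s\mu}$, $f_j(t)=\ell_j(\sqrt{s\mu}\,t)/(s\mu)$ and $f(y)=\sum_jf_j(y_j)$. Then
\[
F(x)/\mu=f(Bx)+\textstyle\sum_l r_l(x_l)/\mu,
\]
each $f_j$ is $1$-smooth, and each $f_j^*$ is $1$-strongly convex. We give column $l$ the primal variable $x_l$ and row $j$ a dual variable $y_j$. Thus $z=(x,y)$ has one coordinate per line. A proximal step on $F/\mu$ from a point $X$ is the inclusion
\begin{equation}\label{eq:incl}
0\in Mz+\partial\varphi(z),\qquad \varphi(z)=\sum_v\varphi_v(z_v),
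\end{equation}
with
\begin{equation}\label{eq:data}
M(x,y)=(B^Ty,\,-Bx),\qquad \varphi_l(x_l)=\frac{r_l(x_l)}{\mu}+\frac12(x_l-X_l)^2,\qquad \varphi_j=f_j^*.
\end{equation}
Here $\|M\|=\sqrt\kappa$, and the $v$-th column $M_v$ has norm $\sqrt{\kappa_v}$. Computing $(Mu)_v$ is one synchronization of line $v$.

\subsection{Introduction of \texttt{LineSync}}

Algorithm~\ref{alg:epoch} treats rows and columns alike. Each line has an anchor $w_v$ and remembers the round $\tau_v$ of its last synchronization. The vector $u^t$ accumulates all estimates made so far. By linearity, one number $m_v^t=(Mu^t)_v$ tells line $v$ the sum of all the gradients that it has missed since round $\tau_v$. From this sum it computes its current point $z_v^t$ and an unbiased estimate $\hat z_v^t$. A line that is not sampled uses its anchor as the estimate, which needs no message.

All holders of a line keep identical copies of its variables. The contribution of worker $i$ to $(Mu^t)_v$ involves only lines that it holds. Hence step~\ref{st:read} is the only communication.

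\begin{algorithm}[ht]
\caption{\texttt{Epoch}$(M,\varphi,z^0)$}\label{alg:epoch}
\textbf{Input:} $\Lambda\ge1$, probabilities $p_v\in(0,1]$, horizon $T$, step size $h=\frac1{16\Lambda}$.
\begin{algorithmic}[1]
\State $w\gets z^0$, \ $\hat z^{0}\gets z^0$, \ $\hat z^{-1}\gets z^0$, \ $u^0\gets0$, \ $m^0\gets0$, \ $\tau_v\gets0$ for all $v$
\State Draw $t_\star$ uniformly from $\{1,\dots,T\}$
\For{$t=1,\dots,t_\star$}
\State $u^t\gets u^{t-1}+2\hat z^{t-1}-\hat z^{t-2}$
\State Put each $v$ in $S^t$ independently with probability $p_v$; if $t=t_\star$, take all $v$
\State $\hat z^t_v\gets w_v$ for $v\notin S^t$
\For{$v\in S^t$ in parallel}
\State Synchronize $m_v^t\gets(Mu^t)_v$ \label{st:read}
\State $z_v^t\gets\prox_{h(t-\tau_v)\varphi_v}\big(w_v-h(m_v^t-m_v^{\tau_v})\big)$ \label{st:prox}
\State $\hat z_v^t\gets w_v+(z_v^t-w_v)/p_v$
\State $w_v\gets\frac12(w_v+z_v^t)$, \ $\tau_v\gets t$ \label{st:half}
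\EndFor
\EndFor
\State \Return $z^{t_\star}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{LineSync}}\label{alg:main}
\textbf{Input:} $\Lambda=\max\{1,\sqrt\kappa\}$, \ $p_v=\max\{1,\sqrt{\kappa_v}\}/\Lambda$, \ $T=\lceil3200\Lambda\rceil$.
\begin{algorithmic}[1]
\State $Z^0=(X^0,Y^0)\gets(0,\nabla f(0))$
\For{$k=0,\dots,K-1$}
\State $Z^{k+1}=(X^{k+1},Y^{k+1})\gets\texttt{Epoch}(M,\varphi,Z^k)$, with $M,\varphi$ from \eqref{eq:data} at $X=X^k$
\EndFor
\State The holders of column $l$ output $X^K_l$
\end{algorithmic}
\end{algorithm}

The half step in step~\ref{st:half} is the main point. It lowers a quadratic potential by a multiple of $\|z_v^t-w_v\|^2$, so the expected gain per round is of order $p_v\|z_v^t-w_v\|^2$. The noise that line $v$ passes to all other lines is of order $h^2\|M_v\|^2\|z_v^t-w_v\|^2/p_v$. Both expressions contain the same local quantity. They balance when $p_v$ is of order $h\|M_v\|$, whatever the rates of the other lines are.

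\subsection{Convergence results}

The first theorem does not use the special form \eqref{eq:data}. The $z_v$ may be blocks of coordinates, with $M_v$ the corresponding block of columns. We also allow inexact messages. An \emph{error of level $\delta$} means that step~\ref{st:read} returns $(Mu^t+e^t)_v$, where $\|e^t\|\le\delta$, and $e^t$ is chosen before $S^t$ is drawn and without knowledge of $t_\star$.

\begin{theorem}\label{th:core}
Let $\la z,Mz\ra\ge0$ for all $z$, let each $\varphi_v$ be proper, closed and $1$-strongly convex, and let $z^\circ$ solve \eqref{eq:incl}. Suppose that $\Lambda\ge\max\{1,\|M\|\}$ and $p_v\ge\|M_v\|/\Lambda$. With errors of level $\delta$, Algorithm~\ref{alg:epoch} satisfies
\[
\E\|z^{t_\star}-z^\circ\|^2\le\frac{32\Lambda}{T}\|z^0-z^\circ\|^2+\frac{\delta^2}{4\Lambda},
\]
and it synchronizes $v$ at most $1+p_vT$ times in expectation.
\end{theorem}

Take $\delta=0$, $p_v=\max\{1,\|M_v\|\}/\Lambda$ and $T=\lceil64\Lambda\rceil$. Then each epoch halves the expected squared distance and evaluates coordinate $v$ only $\cO(1+\|M_v\|)$ times in expectation.

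For problem \eqref{eq:main}, let $Z^*=(x^*,y^*)$ with $y^*=\nabla f(Bx^*)$, and let $\Psi^k=\|Z^k-Z^*\|^2$. Note that $\Psi^0\le(1+\kappa)\|x^*\|^2$. An \emph{$\eps$-solution} is a random point $x$ with $\E\|x-x^*\|^2\le\eps\Psi^0$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. On every layout, \texttt{LineSync} satisfies $\E\Psi^K\le(4/5)^K\Psi^0$. It finds an $\eps$-solution in $\cO((1+\sqrt\kappa)\log\frac1\eps)$ rounds, and it synchronizes each line $v$ at most $\cO((1+\sqrt{\kappa_v})\log\frac1\eps)$ times in expectation. In particular, the expected number of scalars that worker $i$ sends and receives is
\[
\cO\Big(\sum_{v\in\partial_i}\big(1+\sqrt{\kappa_v}\big)\log\frac1\eps\Big).
\]
All constants are absolute.
\end{theorem}

\subsection{Scalar compressors}

A random map $Q:\R\to\R$ is an unbiased compressor with parameter $\omega\ge1$ if $\E Q(c)=c$ and $\E Q(c)^2\le\omega c^2$ for all $c$.

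\begin{theorem}\label{th:bits}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let a bound $R\ge\|Z^0\|+\|Z^*\|$ be known. Put
\[
\kappa'=\max_i\frac{\|A^{(i)}\|^2}{s\mu},\qquad b=\log\frac{n(s+d)(2+\kappa')}{\eps}.
\]
Then \texttt{LineSync} reaches $\E\|X^K-x^*\|^2\le\eps R^2$ with the counts of Theorem~\ref{th:main}, using $\cO(b)$ bits per scalar in expectation. Alternatively, each contribution of a worker can be sent as $\cO(\omega b)$ outputs of $Q$ in expectation.
\end{theorem}

The analysis of scalar compression in \cite{stanko} covers the squared loss and has an effective smoothness constant that grows as $L^3/\mu^2$. The cause is that partial inner products can be much larger than their sum. In Theorem~\ref{th:bits} their size enters only through a logarithm. The second option uses repeated compression of the residual, as in \cite{neolithic}.

\section{Horizontal and Vertical Cases}

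\subsection{Comparison of layouts}

By Cauchy--Schwarz, the numbers $\sqrt{\kappa_v}$ sum to at most $\sqrt{s\bar\kappa}$ over the rows and to at most $\sqrt{d\bar\kappa}$ over the columns. Theorem~\ref{th:main} therefore gives the following two corollaries.

\begin{corollary}
Under Assumptions~\ref{as:1} and~\ref{as:2}, the expected traffic of each worker is $\cO((s+\sqrt{s\bar\kappa})\log\frac1\eps)$ on a vertical layout and $\cO((d+\sqrt{d\bar\kappa})\log\frac1\eps)$ on a horizontal layout. On any layout it is at most the sum of the two.
\end{corollary}

\begin{corollary}\label{cor:grid}
Under the same assumptions, cut $A$ into $n_1$ groups of rows and $n_2$ groups of columns, with one block for each of $n=n_1n_2$ workers. The expected traffic, averaged over the workers, is
\[
\cO\Big(\Big(\frac{s+\sqrt{s\bar\kappa}}{n_1}+\frac{d+\sqrt{d\bar\kappa}}{n_2}\Big)\log\frac1\eps\Big).
\]
If $\bar\kappa\ge s\ge d$ and $n_1/n_2=\Theta(\sqrt{s/d})$, this is $\cO\big((sd)^{1/4}\sqrt{\bar\kappa/n}\,\log\frac1\eps\big)$.
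\end{corollary}

The proof of Theorem~\ref{th:main} also applies when each loss acts on a block of rows, with $s$ the number of blocks. This covers the general horizontal problem $F=\frac1n\sum_iF_i$ with convex $L$-smooth $F_i$. Take $n$ blocks equal to $\sqrt L\,I$ and $\ell_i(t)=F_i(t/\sqrt L)$. Each block has $\kappa_v=L/(n\mu)$. Let a server run the method and ask worker $i$ only for step~\ref{st:prox} of block $i$. That worker exchanges $\cO((1+\sqrt{L/(n\mu)})\log\frac1\eps)$ vectors in expectation. This is the known volume of \cite{he,stanko}, obtained here with local proximal steps in place of gradients.

\subsection{The $\ell_2$ regularizer}

When $d\gg s$, the column term dominates. For the $\ell_2$ regularizer we remove its dependence on $\bar\kappa$ by combining Theorem~\ref{th:core} with iterative sketching \cite{pw}. The sketched matrix is additively shared even if $A$ was partitioned, so the generality of Definition~\ref{def:layout} is needed here.

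\begin{theorem}\label{th:ridge}
Let Assumption~\ref{as:1} hold with $r_l(t)=\frac\mu2t^2$. There is a protocol that, on every layout and with probability $0.99$ over a public random matrix, finds an $\eps$-solution with expected traffic
\[
\widetilde{\cO}\big(d+s+\sqrt{s\bar\kappa}\big)
\]
scalars per worker. The notation hides logarithms of $s$, $2+\kappa$ and $1/\eps$.
\end{theorem}

\section{Lower Bounds}

\subsection{Oblivious methods}

We use a version of the oblivious model of Arjevani and Shamir \cite{as}, together with their polynomial method. Consider the problems
\begin{equation}\label{eq:quad}
F(x)/\mu=\tfrac12\|Bx\|^2+\tfrac12\|x-c\|^2 .
\end{equation}

\begin{definition}
In an \emph{oblivious linear method} every line keeps registers. They start at zero, except for one register of column $l$ that holds $c_l$. A line may store linear combinations of its own registers. A synchronization of $v$ stores $(Mu)_v$ at $v$, where $u$ collects one register from each line. The inputs of a round are formed before it starts, and the output $x_l$ is a register of column $l$. The schedule and the coefficients may be random and may depend on the norm bounds, but not otherwise on $B$ or $c$.
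\end{definition}

This class contains \texttt{LineSync} and the first three methods of Table~\ref{tab}. It excludes conjugate gradients, deflation and sketching.

\begin{theorem}\label{th:obl}
Let $\kappa$ and $(\kappa_v)$ be the parameters of an arbitrary matrix. Suppose an oblivious linear method returns an $\eps$-solution of \eqref{eq:quad} for every $c$ and every $B$ within these norm bounds. Then its number $N_v$ of synchronizations of any line $v$, and its number $N$ of rounds, satisfy
\[
\E N_v\ge\frac{\sqrt{\kappa_v}}4\ln\frac1{2\eps}-2,\qquad \E N\ge\frac{\sqrt\kappa}2\ln\frac1{2\eps}-2 .
\]
\end{theorem}

Each of these bounds holds even if all other communication is free. For small $\eps$ and parameters at least $1$, Theorem~\ref{th:main} meets all of them at once, up to a constant.

\subsection{Arbitrary protocols}

Now allow any interactive protocol with public randomness, in which all holders of column $l$ output the same value $x_l$.

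\begin{theorem}\label{th:all}
There are absolute constants $c_1,c_2>0$ with the following property. Fix any layout and any worker $i$, and let $\eps\le10^{-9}(s+d)^{-6}$ and $R=2\sqrt{s+d}$. Suppose a protocol achieves $\E\|x-x^*\|^2\le\eps R^2$ on all quadratic instances of \eqref{eq:main} that satisfy Assumptions~\ref{as:1} and~\ref{as:2} and have $\bar\kappa\le1$, $\kappa'\le1$ and $\|Z^0\|+\|Z^*\|\le R$. Then on some such instance worker $i$ sends and receives at least $c_1|\partial_i|-c_2$ bits in expectation.
\end{theorem}

Suppose that the shared lines have $\kappa_v=\cO(1)$, and that $\kappa'$ and $1/\eps$ are polynomial in $s+d$. Then Theorem~\ref{th:bits} uses $\cO(|\partial_i|\log^2(n(s+d)))$ bits, which is optimal up to logarithms. This regime contains ill-conditioned problems. For $s=d$, $|A_{jl}|\le1$ and $\mu=1$, every $\kappa_v$ is at most $1$, while $\kappa$ can equal $s$. The bounds of Table~\ref{tab} are then $s^{3/2}$ for the first three methods, $s^{4/3}$ for deflation and $s$ for \texttt{LineSync}.

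We do not prove optimality among all protocols when the $\kappa_v$ are large. Theorem~\ref{th:ridge} shows that it fails for some problem classes.

\appendix
\part*{Supplementary Material}

\section{Auxiliary Lemmas}

The first lemma describes a single line. It holds for every input sequence and every schedule.

\begin{lemma}\label{lem:line}
Let $\psi$ be closed and convex with $\psi(0)=0$. Let $q^1,\dots,q^T$ be vectors and let $S\subseteq\{1,\dots,T\}$. Denote by $\tau(t)$ the largest element of $S\cup\{0\}$ below $t$. Starting from $w^1=z^0$, define for $t=1,\dots,T$
\[
z^t=\arg\min_z\Big\{h\sum_{k=\tau(t)+1}^t\big(\la q^k,z\ra+\psi(z)\big)+\frac12\|z-w^t\|^2\Big\},
\]
and let $w^{t+1}=\frac12(w^t+z^t)$ if $t\in S$ and $w^{t+1}=w^t$ otherwise. Put $z^{T+1}=0$. Then
\[
h\sum_{t=1}^T\big(\la q^t,z^t\ra+\psi(z^t)\big)+\frac14\sum_{t=0}^T\|z^{t+1}-z^t\|^2+\frac18\sum_{t\in S}\|z^t-w^t\|^2\le\|z^0\|^2 .
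\]
\end{lemma}

\begin{proof}
Adding $T$ to $S$ changes no $z^t$ and does not decrease the left side, so assume $T\in S$.

Let $\tau<\sigma$ be consecutive elements of $S\cup\{0\}$, and write $w=w^{\tau+1}=\dots=w^\sigma$. For $\tau<t\le\sigma$, let $J_t$ be the function minimized by $z^t$, and put $a_t=h(\la q^t,z^t\ra+\psi(z^t))$. Then $J_{\tau+1}(z^{\tau+1})=a_{\tau+1}+\frac12\|z^{\tau+1}-w\|^2$. Each $J_t$ is $1$-strongly convex, so for $t\ge\tau+2$
\[
J_t(z^t)=J_{t-1}(z^t)+a_t\ge J_{t-1}(z^{t-1})+\tfrac12\|z^t-z^{t-1}\|^2+a_t .
\]
Strong convexity and the parallelogram identity also give
\[
J_\sigma(z^\sigma)\le J_\sigma(0)-\tfrac12\|z^\sigma\|^2=\tfrac12\|w\|^2-\tfrac12\|z^\sigma\|^2=\|w\|^2-\|w^{\sigma+1}\|^2-\tfrac14\|z^\sigma-w^\sigma\|^2 .
\]
Combine these relations and sum over all pairs $(\tau,\sigma)$. The squared norms of the anchors telescope. Since $w^1=z^0$ and $\|w^{T+1}\|^2\ge\frac12\|z^{T+1}-w^{T+1}\|^2$, we get
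\[
\sum_{t=1}^Ta_t+\frac12\sum_{\substack{0\le t\le T\\ t\notin S}}\|z^{t+1}-z^t\|^2+\sum_{t\in S}\Big(\frac12\|z^{t+1}-w^{t+1}\|^2+\frac14\|z^t-w^t\|^2\Big)\le\|z^0\|^2 .
\]
For $t\in S$ we have $z^{t+1}-z^t=(z^{t+1}-w^{t+1})-\frac12(z^t-w^t)$. Therefore
\[
\tfrac14\|z^{t+1}-z^t\|^2\le\tfrac12\|z^{t+1}-w^{t+1}\|^2+\tfrac18\|z^t-w^t\|^2,
\]
and the claim follows.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\gamma>0$ and $\phi(t)=1/(1+\gamma^2t^2)$. Let $\pi$ be a random polynomial of degree at most a random integer $D$. If $\E(\pi(t)-\phi(t))^2\le\eps\phi(t)$ for all $t\in[-1,1]$, then $\E D\ge\frac\gamma2\ln\frac1{2\eps}-2$.
\end{lemma}

\begin{proof}
Put $g=\sqrt{1+\gamma^2}$ and $\rho=\frac{g-1}{g+1}$. The Poisson kernel expansion gives
\[
\phi(\cos\theta)=\frac1g\Big(1+2\sum_{k\ge1}(-\rho)^k\cos2k\theta\Big).
\]
Let $\theta$ be uniform on the circle. The mean of $\phi(\cos\theta)$ is $1/g$. By Parseval's identity and $1-\rho^2\le4/g$, a polynomial of degree at most $D$ has mean squared error at least
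\[
\frac2{g^2}\sum_{k>D/2}\rho^{2k}\ge\frac{2\rho^{D+2}}{g^2(1-\rho^2)}\ge\frac{\rho^{D+2}}{2g}.
\]
By Jensen's inequality, $2\eps\ge\rho^{\E D+2}$. Finally, $\ln(1/\rho)=2\operatorname{arsinh}(1/\gamma)\le2/\gamma$.
\end{proof}

\section{Hybrid Case}

\subsection{Proof of Theorem~\ref{th:core}}

\textbf{Virtual iterates.} The operator $M+\partial\varphi$ is maximal and strongly monotone, so $z^\circ$ exists and is unique. Consider the process that runs for all $T$ rounds with independent sampling in every round. Let $w^t$ be the anchor at the start of round $t$, and let $m^t=Mu^t+e^t$ with $e^0=0$. Define $z_v^t$ by the formula of step~\ref{st:prox} for \emph{every} $v$, sampled or not.

The vector $z^t$ is determined before $S^t$ is drawn. Hence the output of the algorithm is $z^{t_\star}$ for an index $t_\star$ independent of this process. For fixed inputs all variables are bounded, so all expectations below are finite. The bound $1+p_vT$ on the synchronizations is immediate.

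\textbf{Sampling noise.} Let $\xi^t=\hat z^t-z^t$. Then $\xi^0=0$, and for $t\ge1$
\[
\xi_v^t=\Big(\frac{\one[v\in S^t]}{p_v}-1\Big)(z_v^t-w_v^t).
\]
Let $\E_t$ denote expectation over $S^t$ given the past. Under $\E_t$ the blocks $\xi^t_v$ are independent and centered. Since $\|M_v\|\le\Lambda p_v$,
\begin{equation}\label{eq:var}
\E_t\|M\xi^t\|^2=\sum_v\E_t\|M_v\xi^t_v\|^2\le\sum_v\frac{\|M_v\|^2}{p_v}\|z_v^t-w_v^t\|^2\le\Lambda^2\sum_vp_v\|z_v^t-w_v^t\|^2 .
\end{equation}

\textbf{The inequality for each line.} Define
\[
\psi_v(a)=\varphi_v(z_v^\circ+a)-\varphi_v(z_v^\circ)+\la(Mz^\circ)_v,a\ra,\qquad q^t=m^t-m^{t-1}-Mz^\circ .
\]
Since $-Mz^\circ\in\partial\varphi(z^\circ)$, we have $\psi_v(a)\ge\frac12\|a\|^2$. Moreover,
\[
\sum_{k=\tau+1}^t\big(\la q_v^k,a\ra+\psi_v(a)\big)=\la m_v^t-m_v^\tau,a\ra+(t-\tau)\big(\varphi_v(z^\circ_v+a)-\varphi_v(z^\circ_v)\big).
\]
So the sequences $z_v^t-z_v^\circ$ and $w_v^t-z_v^\circ$ follow the recursion of Lemma~\ref{lem:line}. Put $z^{T+1}=z^\circ$ and
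\[
P=\E\sum_{t=0}^T\|z^{t+1}-z^t\|^2,\qquad V=\E\sum_{t=1}^T\sum_vp_v\|z_v^t-w_v^t\|^2 .
\]
Sum the lemma over $v$ and take expectations. Since $z^t$ and $w^t$ are determined before $S^t$,
\begin{equation}\label{eq:energy}
\frac h2\sum_{t=1}^T\E\|z^t-z^\circ\|^2+\frac P4+\frac V8\le\|z^0-z^\circ\|^2-h\,\E\sum_{t=1}^T\la q^t,z^t-z^\circ\ra .
\end{equation}

\textbf{The coupling term.} Let $g^t=M(\hat z^t-z^\circ)$ and $\Delta^t=g^t-g^{t-1}-e^t$, so that $\Delta^0=0$. The update of $u^t$ gives
\[
q^t=2g^{t-1}-g^{t-2}+e^t-e^{t-1}=g^t-\Delta^t+\Delta^{t-1}.
\]
Summing by parts and using $z^{T+1}=z^\circ$,
\[
\sum_{t=1}^T\la q^t,z^t-z^\circ\ra=\sum_{t=1}^T\la g^t,z^t-z^\circ\ra+\sum_{t=1}^T\la\Delta^t,z^{t+1}-z^t\ra .
\]
In the first sum, $\E_t\la g^t,z^t-z^\circ\ra=\la M(z^t-z^\circ),z^t-z^\circ\ra\ge0$. For the second, write
\[
\Delta^t=M(z^t-z^{t-1})+M\xi^t-M\xi^{t-1}-e^t .
\]
By Minkowski's inequality and \eqref{eq:var},
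\[
\Big(\E\sum_{t=1}^T\|\Delta^t\|^2\Big)^{1/2}\le\Lambda\sqrt P+2\Lambda\sqrt V+\delta\sqrt T .
\]
Cauchy--Schwarz and $h\Lambda=\frac1{16}$ now give
\[
-h\,\E\sum_{t=1}^T\la q^t,z^t-z^\circ\ra\le\frac P{16}+\frac{\sqrt{PV}}8+h\delta\sqrt{TP}\le\frac P{16}+\frac{P+V}{16}+\frac P8+2h^2\delta^2T .
\]
The terms with $P$ and $V$ are absorbed by the left side of \eqref{eq:energy}. Dividing by $hT/2$, we obtain
\begin{equation}\label{eq:avg}
\frac1T\sum_{t=1}^T\E\|z^t-z^\circ\|^2\le\frac{32\Lambda}T\|z^0-z^\circ\|^2+\frac{\delta^2}{4\Lambda}.
\end{equation}
The left side equals $\E\|z^{t_\star}-z^\circ\|^2$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

Fix an epoch $k$, and let $z^\circ=(x^\circ,y^\circ)$ solve its inclusion. Then $y^\circ=\nabla f(Bx^\circ)$ and $X^k-x^\circ\in\partial(F/\mu)(x^\circ)$. Assumption~\ref{as:2} gives
\[
\la X^k-x^\circ,x^\circ-x^*\ra\ge\|x^\circ-x^*\|^2 .
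\]
Monotonicity of the $\partial r_l$ and cocoercivity of $\nabla f$ give
\[
\la X^k-x^\circ,x^\circ-x^*\ra\ge\la y^\circ-y^*,Bx^\circ-Bx^*\ra\ge\|y^\circ-y^*\|^2 .
\]
Add the two inequalities and use $4\la a,a'\ra\le\|a+a'\|^2$:
\begin{equation}\label{eq:prox}
\|z^\circ-Z^*\|^2\le\tfrac12\|X^k-x^*\|^2\le\tfrac12\Psi^k .
\end{equation}
In particular, $\|Z^k-z^\circ\|\le(1+2^{-1/2})\sqrt{\Psi^k}$.

The matrix $M$ is skew-symmetric and $32\Lambda/T\le\frac1{100}$. Put $\rho_k=\sqrt{\E\Psi^k}$. With errors of level $\delta$, Theorem~\ref{th:core} and Minkowski's inequality yield
\[
\rho_{k+1}\le\Big(\frac1{\sqrt2}+\frac1{10}\Big(1+\frac1{\sqrt2}\Big)\Big)\rho_k+\frac\delta2\le0.88\,\rho_k+\frac\delta2 .
\]
Therefore
\begin{equation}\label{eq:rate}
\rho_K\le0.88^K\rho_0+5\delta .
\end{equation}
For $\delta=0$ this is the claimed rate, since $0.88^2<4/5$. Each epoch has at most $T=\cO(1+\sqrt\kappa)$ rounds. It synchronizes line $v$ at most $1+p_vT=\cO(1+\sqrt{\kappa_v})$ times in expectation. \qed

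\subsection{Proof of Theorem~\ref{th:bits}}

Let $\delta=\sqrt\eps R/10$ and $\delta_0=\delta/(n\sqrt{s+d})$. Each worker transmits its contribution to $(Mu^t)_v$ within additive error $\delta_0$. For the analysis, define this approximation for all lines before $S^t$ is drawn. The errors then have level $\delta$. Since $\rho_0\le R$, \eqref{eq:rate} gives the accuracy after $K=\cO(\log\frac1\eps)$ epochs. It also gives $\rho_k\le2R$ for all $k$.

We next bound the size of the messages. In one epoch put $\Sigma^2=\sum_{t=0}^T\|z^t-z^\circ\|^2$. By \eqref{eq:prox} and \eqref{eq:avg}, $\E\|z^\circ\|^2=\cO(R^2)$ and $\E\Sigma^2=\cO(TR^2)$. Each $w^t_v$ is a convex combination of $z_v^0,\dots,z_v^{t-1}$, so $\|w^t-z^\circ\|\le\Sigma$. Since $1/p_v\le\Lambda$,
\[
\|\hat z^t\|\le\|z^\circ\|+3\Lambda\Sigma,\qquad\|u^t\|\le3T\big(\|z^\circ\|+3\Lambda\Sigma\big).
\]
Every contribution, and every partial sum of contributions, is at most $n\sqrt{\kappa'}\|u^t\|$ in absolute value. Also $\Lambda\le1+n\sqrt{\kappa'}$. By Jensen's inequality, each such number $c$ satisfies $\E\log(2+|c|/\delta_0)=\cO(b)$. The event that $c$ is actually sent depends only on $S^t$ and $t_\star$, so it is independent of $c$.

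For the first option, round each contribution to a multiple of $\delta_0$. A prefix code for the integers then uses $\cO(\log n+\log(2+|c|/\delta_0))$ bits per number.

For the second option, send $Q(c)$, replace $c$ by $c-Q(c)/\omega$, and repeat with fresh randomness until $|c|\le\delta_0$. The receiver adds the messages and divides by $\omega$. Each repetition multiplies the second moment of the residual by at most $1-1/\omega$. So more than $k$ repetitions are needed with probability at most $e^{-k/\omega}c^2/\delta_0^2$. Their expected number is $\cO(\omega\log(2+|c|/\delta_0))$. \qed

\section{The $\ell_2$ Regularizer}

\subsection{Proof of Theorem~\ref{th:ridge}}

Here $x^*=-B^Ty^*$ and $0\in\partial f^*(y^*)+BB^Ty^*$. Let $G\in\R^{d\times d'}$ have independent $\mathcal N(0,1/d')$ entries, and put $C=BG$. Each worker computes its share of $C$ locally.

We use two standard facts. First, a Gaussian matrix with $d'=\cO(s)$ columns preserves all squared norms in a fixed subspace of dimension at most $s$, within any fixed relative error and with any fixed probability below one \cite{woodruff}. Second, Gaussian concentration gives $\Pr[\|B\zeta\|>(1+t)\|B\|_F]\le e^{-t^2/2}$ for a standard normal vector $\zeta$. So with probability $0.99$,
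\begin{equation}\label{eq:embed}
-\tfrac14CC^T\preceq H\preceq\tfrac14CC^T,\qquad H:=BB^T-CC^T,
\end{equation}
and every column of $C$ has squared norm $\cO(\bar\kappa\log(2s)/d')$. Condition on this event. Then $\|C\|^2\le\frac43\kappa$, and row $j$ of $C$ has squared norm at most $\frac43\kappa_j$. These known bounds on the line norms of $C$ sum to $\widetilde\cO(\sqrt{s\bar\kappa})$.

Write $|y|^2=\|y\|^2+\|C^Ty\|^2$ and start from $Y^0=\nabla f(0)$. Given $Y^k$, define $y^\circ$ by
\[
0\in\partial f^*(y^\circ)+CC^Ty^\circ+HY^k .
\]
Subtract the condition for $y^*$ and take the inner product with $y^\circ-y^*$. Strong convexity of $f^*$ and \eqref{eq:embed} give
\[
|y^\circ-y^*|^2\le-\la H(Y^k-y^*),y^\circ-y^*\ra\le\tfrac14|Y^k-y^*|\,|y^\circ-y^*| .
\]
Hence $|y^\circ-y^*|\le\frac14|Y^k-y^*|$.

The workers compute $C^TY^k$ and $HY^k$ by synchronizing each line of $B$ and of $C$ once. The pair $(-C^Ty^\circ,y^\circ)$ solves \eqref{eq:incl} with
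\[
M(a,y)=(C^Ty,-Ca),\qquad\varphi(a,y)=\tfrac12\|a\|^2+f^*(y)+\la HY^k,y\ra .
\]
The point $(-C^TY^k,Y^k)$ is at distance $|Y^k-y^\circ|\le\frac54|Y^k-y^*|$ from this solution. Starting there, run $\cO(\log(2+\kappa))$ halving epochs of Theorem~\ref{th:core}, and let $Y^{k+1}$ be the second part of the output. Since $|y|^2\le(1+2\kappa)\|y\|^2$, this ensures $\E|Y^{k+1}-y^\circ|^2\le\frac1{16}\E|Y^k-y^*|^2$. By Minkowski's inequality,
\[
\E|Y^{k+1}-y^*|^2\le\tfrac14\E|Y^k-y^*|^2 .
\]

Finally, output $x=-B^TY^K$. By \eqref{eq:embed},
\[
\E\|x-x^*\|^2\le\tfrac54\E|Y^K-y^*|^2\le\tfrac54\,4^{-K}(1+2\kappa)\Psi^0 .
\]
So $K=\cO(\log\frac{2+\kappa}\eps)$ steps suffice. Each step costs $\widetilde\cO(d+s+\sqrt{s\bar\kappa})$ scalars per worker. \qed

\section{Lower Bounds}

\subsection{Proof of Theorem~\ref{th:obl}}

Let $B_0$ be the normalized matrix with the given parameters. We use two choices of a matrix $B_1$. For the rounds, $B_1=B_0$. For line $v$, $B_1$ keeps line $v$ of $B_0$ and is zero elsewhere. Put $\gamma=\|B_1\|$, which equals $\sqrt\kappa$ or $\sqrt{\kappa_v}$ respectively. We may assume $\gamma>0$.

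Let $c$ be a top right singular vector of $B_1$ of unit norm. For $t\in[-1,1]$ the matrix $B=tB_1$ obeys all the norm bounds. With $\phi$ as in Lemma~\ref{lem:poly}, problem \eqref{eq:quad} has
\[
x^*=\phi(t)\,c,\qquad Z^0=0,\qquad\Psi^0=(1+\gamma^2t^2)\phi(t)^2=\phi(t).
\]
For a fixed schedule and fixed coefficients, every register is a polynomial in $t$. So is $\pi(t)=\la c,x\ra$, where $x$ is the output, and $\E(\pi(t)-\phi(t))^2\le\eps\phi(t)$.

One round raises the maximal degree by at most one. So $\pi$ has degree at most $N$, and Lemma~\ref{lem:poly} gives the bound on rounds.

For the second choice of $B_1$, a synchronization of a line other than $v$ returns $t$ times a multiple of a register of $v$. Thus degrees elsewhere exceed the maximal degree reached at $v$ by at most one. A synchronization of $v$ therefore raises the maximal degree at $v$ by at most two, and no other operation raises it. So $\pi$ has degree at most $2N_v+1$, and Lemma~\ref{lem:poly} gives the bound on $N_v$. \qed

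\subsection{Proof of Theorem~\ref{th:all}}

Deciding with error at most $1/3$ whether two sets $\alpha,\beta\in\{0,1\}^m$ are disjoint takes $\Omega(m)$ bits of two-party communication, even with public randomness \cite{razborov}. By Markov's inequality, the same holds for the expected communication when the error is at most $1/10$.

Alice simulates worker $i$ and Bob simulates everybody else. Take $\mu=1/s$, so that $B=A$, and put $\eta=\frac1{16(s+d)}$. With probability at least $0.9$, the output satisfies
\begin{equation}\label{eq:acc}
\|x-x^*\|\le\sqrt{10\eps}\,R\le\frac{\eta^2}{16\sqrt{s+d}} .
\end{equation}
We treat shared columns and shared rows separately. In both cases $\bar\kappa\le1$ and $\kappa'\le1$.

\textbf{Columns.} Suppose $\partial_i$ contains $m$ columns. In each such column $l$, Bob puts $\eta\beta_l$ at one position of a worker other than $i$. All other entries are zero. Let
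\[
F/\mu=\tfrac12\|Ax-\one\|^2+\tfrac12\|x\|^2 .
\]
Then $\|Z^0\|$ and $\|Z^*\|$ are at most $\sqrt s$. Extending $\beta$ by zeros, we have $x^*=\eta(I+A^TA)^{-1}\beta$, so
\[
\|x^*-\eta\beta\|\le\|A\|_F^2\,\eta\sqrt d\le\eta/4 .
\]
Alice outputs $x_l$ for all these columns. Under \eqref{eq:acc} she recovers $\beta$ and can decide disjointness. This takes $\Omega(m)$ bits.

\textbf{Rows.} Suppose $\partial_i$ contains $m$ rows. In each such row $j$, Alice puts $\eta\alpha_j$ at one of her positions, and Bob puts $\eta\beta_j$ at one position of another worker. All other entries are zero. Then $A\one=\eta(\alpha+\beta)$ and $\|A\|_F^2\le4m\eta^2$. Let
\[
F/\mu=\tfrac12\|Ax\|^2+\tfrac12\|x-\one\|^2 .
\]
Then $Z^0=0$, $\|Z^*\|\le\sqrt d$ and $\one-x^*=A^T(I+AA^T)^{-1}A\one$. Hence
\[
\eta^{-2}\sum_l(1-x_l^*)=(\alpha+\beta)^T(I+AA^T)^{-1}(\alpha+\beta).
\]
This differs by at most $16m^2\eta^2\le\frac1{16}$ from the integer
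\[
\|\alpha+\beta\|^2=\|\alpha\|^2+\|\beta\|^2+2\la\alpha,\beta\ra .
\]
Under \eqref{eq:acc}, replacing $x^*$ by $x$ changes the left side by at most $\frac1{16}$.

Let $J$ be the set of columns held by Alice. Since $\|A\one_J\|\le\|A\one\|\le2\eta\sqrt m$, her part $\eta^{-2}\sum_{l\in J}(1-x_l)$ has absolute value at most $4m+1$ under \eqref{eq:acc}. She clips it to this range and sends it to precision $\frac1{16}$, together with $\|\alpha\|^2$. This takes $\cO(\log(m+2))$ bits. Bob knows the remaining outputs, so he recovers $\la\alpha,\beta\ra$ and decides disjointness. The protocol therefore uses $\Omega(m)-\cO(\log(m+2))$ bits on the link of worker $i$.

In one of the two cases $m\ge|\partial_i|/2$, which completes the proof. \qed

\end{document}
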